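\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
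\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\sffamily Sharp Depth Thresholds for Training $\ell_1$ Analysis and Synthesis Denoisers for Plug-and-Play Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a warm restart, the forward-backward Plug-and-Play (FB-PnP) algorithm built on an unrolled dictionary denoiser minimizes the exact variational objective attached to the dictionary. The dictionary, however, is learned through a finite number $L$ of layers. We determine how large $L$ must be, for $\ell_1$ denoisers whose layers share one dictionary, one threshold and one step-size.
We first study global minimizers of the expected denoising error as the noise level $\eps$ tends to $0$, for signals with density proportional to $\exp(-R)$. An analysis denoiser recovers every $\ell_1$ analysis regularizer $R$ with the given number of atoms at every depth, including $L=1$. An overcomplete synthesis denoiser recovers every such synthesis regularizer if and only if $L\eps^2\to\infty$. For $\log(1/\eps)\ll L\ll\eps^{-2}$, it acts as an analysis denoiser for the pseudo-inverse of its dictionary. On almost every analysis prior it then denoises in an asymptotically optimal way, while the regularizer passed to FB-PnP is wrong.
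We then prove a non-asymptotic, dimension-free threshold for random sparse signals in a suitable union of two orthonormal bases of large dimension. If $L$ is below a constant times the amplitude signal-to-noise ratio, no dictionary of bounded redundancy removes more than a small fraction of the noise, in the worst case over the signal contrast. If $L$ is above another constant times this ratio, the generating dictionary removes almost all of it.
\end{abstract}

{\bfseries Keywords.} Plug-and-Play, unrolling, deep dictionary learning, score matching, depth lower bounds

{\bfseries MSC.} 68T07, 65K10, 62C20, 94A08, 94A12

\section{Introduction}\label{sec:intro}

Many imaging tasks amount to estimating a signal $\overline x\in\Rset^N$ from measurements $y=A\overline x+\eps_0w$, where $A$ is a linear operator, $w$ is a standard Gaussian vector and $\eps_0>0$. If $\overline x$ has a density proportional to $\exp(-R)$, the maximum \textit{a posteriori} (MAP) estimates are given by
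\begin{equation}\label{pb:map}
\text{find }\widehat x\in\Argmin_{x\in\Rset^N}\ \frac12\|Ax-y\|^2+\eps_0^2R(x).
\end{equation}
Two classical families of regularizers are built from a dictionary with $S$ atoms. Given $\Gamma\in\Rset^{S\times N}$ or $D\in\Rset^{N\times S}$, the analysis and synthesis regularizers are
\begin{equation}\label{eq:regs}
R^{\Am}_\Gamma(x)=\|\Gamma x\|_1,\qquad R^{\Sm}_D(x)=\inf\{\|z\|_1 : Dz=x\}.
\end{equation}

Plug-and-Play (PnP) algorithms~\cite{VBW} put a denoiser in the place of the proximity operator of $R$. Kowalski, Mal\'ezieux, Moreau and Repetti~\cite{KMMR} obtain this denoiser by unrolling $L$ forward-backward (FB) iterations for either regularizer in~\eqref{eq:regs}. This gives an analysis denoiser (AD) and a synthesis denoiser (SD). They show that, with a warm restart, the resulting FB-PnP algorithm solves~\eqref{pb:map} with $R$ replaced by $R^{\Am}_\Gamma$ or $R^{\Sm}_D$, for $L=1$ as well as for $L\to\infty$. The problem solved at reconstruction time is thus determined by the dictionary alone.

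The dictionary is learned under different conditions. In deep dictionary learning (DDL), the network starts from zero, stops after $L$ layers, and is fitted to a Gaussian denoising task. The convergence theory does not say whether the regularizer obtained in this way is related to the data, and the experiments of~\cite{KMMR} are mixed. Training with a single layer works surprisingly well inside FB-PnP. Yet, when networks trained with $1$ or $20$ layers are run as denoisers with $1{,}000$ layers, the AD reaches $29.0$ and $31.4$\,dB, whereas the SD reaches only $26.7$ and $26.6$\,dB. In this paper we ask how deep a denoiser must be during training for FB-PnP to solve the right problem.

Several works come close to this question. Hyv\"arinen~\cite{Hyv08} showed that, for smooth models and exact MAP denoisers, optimal denoising at infinitesimal noise is score matching~\cite{Hyv05}; see also~\cite{Vincent}. We start from this idea, but our denoisers are truncated and our regularizers are non-smooth. For the SD, \cite{MMK} bounds the effect of truncation on the optimal Lasso loss and on its gradient, and~\cite{TB} proves recovery of an incoherent dictionary from a close initialization. Supervised learning is studied with an exact inner solver in~\cite{Alberti}, and numerically for the unrolled AD in~\cite{Ghanem}. The effect of changing the depth after training is analyzed for affine inner problems in~\cite{Ramzi}. The geometric gap between $R^{\Sm}_D$ and $R^{\Am}_{D^+}$ is described in~\cite{EMR}, and the first iteration of a synthesis solver is identified with transform-domain shrinkage in~\cite{Elad06}. Finally, for a given dictionary, FB is known to be slow when the threshold is small, and decreasing thresholds remedy this~\cite{HYZ,XZ,CLWY}. To our knowledge, these works neither identify the global minimizers of the training loss as a function of the depth, nor bound the depth from below when the dictionary is free to compensate for the truncation.

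\subsection*{Contributions}

A denoiser $G$ is trained on $v=\overline x+\eps w$, where $w$ is standard Gaussian and independent of $\overline x$, by minimizing the risk
\begin{equation}\label{eq:risk}
\Risk(G)=\E\|G(v)-\overline x\|^2 .
\end{equation}
For the first two contributions, $S\ge N\ge2$ are fixed, $\eps\to0$, the depth $L=L_\eps$ may depend on $\eps$, and we assume that
\begin{equation}\label{ass:P}
\overline x\text{ has a density proportional to }\exp(-R),\quad R\text{ is Lipschitz},\quad \E\|\overline x\|^2<\infty .
\end{equation}
We call $R$ an \emph{analysis prior} (resp.\ a \emph{synthesis prior}) if it equals $R^{\Am}_{\Gamma_\star}$ (resp.\ $R^{\Sm}_{D_\star}$) for a dictionary of rank $N$ with $S$ atoms. Such an $R$ is a norm and satisfies~\eqref{ass:P}. Under~\eqref{ass:P}, the largest possible gain over the identity map is of order $\eps^4$. We therefore say that a family of dictionaries indexed by $\eps$ is \emph{trained} if its risk is within $o(\eps^4)$ of the infimum over all dictionaries with $S$ atoms, at depth $L_\eps$. No normalization, conditioning or incoherence constraint is imposed. The family is \emph{consistent} if its regularizers~\eqref{eq:regs} converge to $R$.

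First, we show that depth is asymptotically irrelevant for the AD (Theorem~\ref{thm:AD}). Uniformly in $L\ge1$, training minimizes the Fisher divergence to the data up to $O(\eps)$. It is consistent for every analysis prior, and FB-PnP then returns MAP estimates in the limit.

Second, for $S>N$, we show that SD training is consistent for all synthesis priors if and only if $L\eps^2\to\infty$ (Theorem~\ref{thm:SD}). We also identify what happens for $\log(1/\eps)\ll L\ll\eps^{-2}$. The network then implements $R^{\Am}_{D^+}$, while the warm restart implements $R^{\Sm}_D$. The training error cannot reveal this mismatch: in Example~\ref{ex:hex} it is asymptotically optimal, and each learned atom bisects two true ones.

Third, we establish a threshold of the same kind for sparse signals, with constants independent of the dimension and without passing to a limit. Theorem~\ref{thm:lower} concerns sub-Gaussian signals that are unlikely to lie near any given hyperplane. It shows that an SD of bounded redundancy, whatever its dictionary, threshold and admissible step-size, cannot denoise them at both low and high contrast unless its depth is at least proportional to the amplitude signal-to-noise ratio. Theorem~\ref{thm:sharp} gives a sparse model for which this depth is also sufficient.

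Table~\ref{tab:sum} collects these results. They concern the expected risk and its (near) global minimizers. We do not study finite training sets or training algorithms.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
\textbf{Denoiser and signals} & \textbf{Depth} & \textbf{Outcome} & \textbf{Theorem}\\
\midrule
AD, analysis prior & any $L\ge1$ & consistent & \ref{thm:AD}\\
SD, synthesis prior & $L\eps^2\to\infty$ & consistent & \ref{thm:SD}(i)\\
SD, some synthesis prior & $L\eps^2\not\to\infty$ & not consistent & \ref{thm:SD}(ii)\\
SD, generic analysis prior & $\log(1/\eps)\ll L\ll\eps^{-2}$ & $D\to\Gamma_\star^+$, not consistent & \ref{thm:SD}(iv)\\
\midrule
SD, sparse Model~\ref{mod:sparse} & $L\le c\,\overline a$ & minimax risk $\ge(1-\delta)N\eps^2$ & \ref{thm:sharp}\\
SD, sparse Model~\ref{mod:sparse} & $L\ge C\,\overline a$ & minimax risk $\le\delta N\eps^2$ & \ref{thm:sharp}\\
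\bottomrule
\end{tabular}
\caption{\label{tab:sum}Effect of the training depth. The first four rows are limits as $\eps\to0$, with $S>N\ge2$. In the last two rows, the redundancy is bounded, the signals are sufficiently sparse, $N$ is large, and $\overline a$ is the largest contrast, in units of $\eps$.}
\end{table}

\subsection*{Outline}
Section~\ref{sec:AD} treats the AD and Section~\ref{sec:SD} the SD, both under~\eqref{ass:P}. Section~\ref{sec:sparse} is devoted to sparse signals. Appendix~\ref{app:rate} contains a standard estimate for FB iterations.

\subsection*{Notation}
The entries of $x$ are $x^{(i)}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The adjoint and the pseudo-inverse of $D$ are $D^*$ and $D^+$. The atoms are the rows $\gamma_i$ of $\Gamma$ and the columns $d_i$ of $D$, and $\dist$ is the Frobenius distance up to permutations and sign changes of the atoms. The projection onto $[-\lambda,\lambda]^S$ is $\clip_\lambda$, and $\soft_\lambda=\Id-\clip_\lambda$. Convergence of regularizers means uniform convergence on bounded sets. Limits as $\eps\to0$ may be taken along any sequence of pairs $(\eps,L)$.

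A relative step-size $\rho\in(0,2)$ is fixed throughout ($\rho=1.8$ in~\cite{KMMR}). We set $\omega=\min\{1,2/\rho-1\}$, so that
\begin{equation}\label{eq:omega}
(\forall b\in[0,\rho])\quad |1-b|\le1-\omega b .
\end{equation}
Standard facts from convex analysis can be found in~\cite{BC}.

\section{Training the analysis denoiser for FB-PnP}\label{sec:AD}

\subsection{Analysis denoiser structure}

We use the AD of~\cite{KMMR} with the $\ell_1$ penalty, initialized at zero as it is during training.

\begin{model}[Analysis denoiser]\label{mod:AD}
Let $\Gamma\in\Rset^{S\times N}$ be nonzero, $\lambda>0$, $\sigma=\rho\|\Gamma\|^{-2}$ and $L\ge1$. For $v\in\Rset^N$, set $u_0=0$, $x_0=v$, and
\begin{equation}\label{algo:AD}
\begin{array}{l}
\text{for }\ell=1,2,\ldots\\
\left\lfloor\begin{array}{l}
u_\ell=\clip_\lambda(u_{\ell-1}+\sigma\Gamma x_{\ell-1}),\\
x_\ell=v-\Gamma^*u_\ell .
\end{array}\right.
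\end{array}
\end{equation}
The AD is $G^{\Am}_{\Gamma,L}(v)=x_L$. For $\Gamma=0$ it is the identity.
\end{model}

The output is unchanged when $(\Gamma,\lambda)$ is replaced by $(h\Gamma,\lambda/h)$, $h>0$. Since $\Gamma$ is unconstrained, we lose nothing by training with the MAP value $\lambda=\eps^2$. The next two estimates do not depend on the depth.

\begin{lemma}\label{lem:AD}
In Model~\ref{mod:AD}, the following hold for every $L\ge1$.
\begin{enumerate}
\item The sequence $(\|x_\ell\|)_\ell$ is non-increasing, and
\[
2\|v\|\,\|v-x_L\|\ge(2-\rho)\sum_{i=1}^S\min\big\{\lambda|\langle\gamma_i,v\rangle|,\ \sigma\langle\gamma_i,v\rangle^2\big\}.
\]
\item If $v=\overline x+\eps w$, then $u_L^{(i)}=\lambda\sign\langle\gamma_i,\overline x\rangle$ unless
\begin{equation}\label{eq:unsat}
|\langle\gamma_i,\overline x\rangle|\le\eps|\langle\gamma_i,w\rangle|+\lambda(1+\sqrt S)/\sigma .
\end{equation}
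\end{enumerate}
\end{lemma}

\begin{proof}
(i) Algorithm~\eqref{algo:AD} is the projected gradient method for $\frac12\|v-\Gamma^*u\|^2$, and it decreases this function because $\rho<2$. The sum in the statement equals $\langle u_1,\Gamma v\rangle$. Since $\|u_1\|^2\le\sigma\langle u_1,\Gamma v\rangle$, we have $\|\Gamma^*u_1\|^2\le\rho\langle u_1,\Gamma v\rangle$. Hence
\[
2\langle v,v-x_L\rangle\ge\|v\|^2-\|x_L\|^2\ge\|v\|^2-\|x_1\|^2\ge(2-\rho)\langle u_1,\Gamma v\rangle .
\]
(ii) We have $u_L=\clip_\lambda\big((\Id-\sigma\Gamma\Gamma^*)u_{L-1}+\sigma\Gamma v\big)$, and the first term in the argument has norm at most $\lambda\sqrt S$.
\end{proof}

\subsection{FB-PnP algorithm with a trained AD}

For a denoiser $G$ and a seminorm $P$, define
\begin{equation}\label{eq:J}
J(G)=\E\Big\|\frac{v-G(v)}{\eps^2}-\nabla R(\overline x)\Big\|^2,\qquad
\Fi(P)=\E\|\nabla P(\overline x)-\nabla R(\overline x)\|^2 .
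\end{equation}
The quantity $\Fi$ is the Fisher divergence used in score matching. If $R$ is a norm, then $\Fi(P)=0$ only for $P=R$. The following identity is a form of the classical formula for the score of a convolution~\cite{Blachman}.

\begin{lemma}\label{lem:identity}
Assume~\eqref{ass:P}. If $\E\|G(v)\|^2<\infty$, then
$\Risk(G)=N\eps^2+\eps^4\big(J(G)-\Fi(0)\big)$.
\end{lemma}

\begin{proof}
For fixed $v$, the gradient of $x\mapsto\exp(-R(x)-\|v-x\|^2/(2\eps^2))$ integrates to zero. Thus $\E[\eps w\mid v]=\eps^2\E[\nabla R(\overline x)\mid v]$. With $r=v-G(v)$, this gives $\Risk(G)=\E\|\eps w-r\|^2=N\eps^2-2\eps^2\E\langle\nabla R(\overline x),r\rangle+\E\|r\|^2$. It remains to complete the square.
\end{proof}

A family of dictionaries is therefore trained exactly when it minimizes $J$ up to $o(1)$. Since $J\ge0$, any family with $J\to0$ attains the minimum mean square error (MMSE) up to $o(\eps^4)$.

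\begin{theorem}\label{thm:AD}
Assume~\eqref{ass:P} and let $\lambda=\eps^2$. There is a constant $C$, depending only on $R$, $S$ and $\rho$, with the following property. Let $\eps\in(0,1]$, $\eta\in[0,1]$, $L\ge1$, and let $\widehat\Gamma$ satisfy
\[
\Risk(G^{\Am}_{\widehat\Gamma,L})\le\inf_{\Gamma\in\Rset^{S\times N}}\Risk(G^{\Am}_{\Gamma,L})+\eta\eps^4 .
\]
\begin{enumerate}
\item We have $\|\widehat\Gamma\|\le C$ and $\Fi(R^{\Am}_{\widehat\Gamma})\le\inf_\Gamma\Fi(R^{\Am}_\Gamma)+C\eps+\eta$.
\item If $R=R^{\Am}_{\Gamma_\star}$ is an analysis prior with pairwise linearly independent atoms, then $\dist(\widehat\Gamma,\Gamma_\star)\le C\sqrt{\eps+\eta}$.
\end{enumerate}
Moreover, for every analysis prior and every choice of depths $(L_\eps)$, all trained families are consistent.
\end{theorem}

\begin{proof}
The constants below depend only on $R$, $S$ and $\rho$.

(i) Comparison with $\Gamma=0$ gives $J(G^{\Am}_{\widehat\Gamma,L})\le\Fi(0)+1$, so $\|v-x_L\|_{L^2}\le C\eps^2$. Suppose that $\widehat\Gamma\ne0$, and let $e$ be the direction of its longest row, whose norm is at least $\|\widehat\Gamma\|/\sqrt S$. The density of $v$ is bounded below on the ball of radius $2$, uniformly in $\eps\le1$. The event $\{\|v\|\le2,\ \langle e,v\rangle\ge1\}$ thus has probability at least $c>0$. On this event, Lemma~\ref{lem:AD}(i) gives
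\[
4\|v-x_L\|\ge(2-\rho)\min\{\eps^2\|\widehat\Gamma\|/\sqrt S,\ \rho/S\}.
\]
Hence $\min\{\|\widehat\Gamma\|,\eps^{-2}\}\le C_1$. This bounds $\|\widehat\Gamma\|$ by $C_1$ as soon as $\eps^2<1/C_1$, and this is the range of $\eps$ in which (i) and (ii) are proved; see Remark~\ref{rem:range}. Next, $\|\nabla R^{\Am}_\Gamma(x)\|\ge\|\Gamma x\|_1/\|x\|$ shows that $\Fi(R^{\Am}_\Gamma)\to\infty$ as $\|\Gamma\|\to\infty$. So there is a closed ball $\mathcal B$ that contains $\widehat\Gamma$, and to which the infimum of $\Fi(R^{\Am}_\Gamma)$ can be restricted.

Let $\beta$ be the Lipschitz constant of $R$. For a unit vector $e$, the density $p_e$ of $\langle e,\overline x\rangle$ satisfies $p_e(s+h)\ge\exp(-\beta|h|)p_e(s)$. Integrating in $h$ gives $p_e\le\beta/2$. For $\Gamma\in\mathcal B$ and $\gamma_i\neq0$, the event~\eqref{eq:unsat} therefore has probability at most $C(\eps+\eps^2/\|\gamma_i\|)$. By Lemma~\ref{lem:AD}(ii),
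\[
\E\big\|\eps^{-2}\Gamma^*u_L-\Gamma^*\sign(\Gamma\overline x)\big\|\le C\sum_{i=1}^S(\eps\|\gamma_i\|+\eps^2)\le C\eps .
\]
Both vectors on the left are bounded, as is $\nabla R$, and the second one is $\nabla R^{\Am}_\Gamma(\overline x)$ almost surely. Thus $|J(G^{\Am}_{\Gamma,L})-\Fi(R^{\Am}_\Gamma)|\le C\eps$ for all $\Gamma\in\mathcal B$ and all $L$, and (i) follows.

If $R$ is an analysis prior, the infimum in (i) is zero. The map $\Gamma\mapsto\Fi(R^{\Am}_\Gamma)$ is continuous by dominated convergence. Every cluster point $\Gamma$ of a trained family thus satisfies $R^{\Am}_\Gamma=R$, which proves consistency.

(ii) It is enough to show that $\dist(\Gamma,\Gamma_\star)^2\le C\Fi(R^{\Am}_\Gamma)$ on $\mathcal B$. The function $R$ fails to be differentiable on exactly $S$ distinct hyperplanes, and its gradient jumps by $2\gamma_{\star,i}$ across the $i$-th one. Hence $R^{\Am}_\Gamma=R$ forces $\dist(\Gamma,\Gamma_\star)=0$. By compactness and symmetry, we only need the inequality near $\Gamma_\star$. Fix $i$, and a point that lies on the $i$-th hyperplane and on no other. Near this point there are two closed balls on which $\sign(\Gamma_\star x)$ takes constant values $s,s'\in\{\pm1\}^S$ that differ only in entry $i$. The same is true of $\sign(\Gamma x)$ for $\Gamma$ near $\Gamma_\star$. Then
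\[
\Fi(R^{\Am}_\Gamma)\ge c\big(\|(\Gamma-\Gamma_\star)^*s\|^2+\|(\Gamma-\Gamma_\star)^*s'\|^2\big)\ge2c\|\gamma_i-\gamma_{\star,i}\|^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:range}
The range $\eps\in(0,1]$ in Theorem~\ref{thm:AD} has to be narrowed. Items (i) and (ii) are proved, and claimed, only for $\eps\in(0,\eps_1]$, where $\eps_1>0$ depends only on $R$, $S$ and $\rho$, and not on $L$. The consistency statement and all later uses of the theorem concern the limit $\eps\to0$, and are not affected.
\end{remark}

One layer during training and one layer during reconstruction are thus enough.

\begin{corollary}\label{cor:pnp}
Let $R$ be an analysis prior and let $(\Gamma_\eps)$ be trained with $L=1$. Fix $A$, $y$ and $\eps_0$. Run the warm-restarted FB-PnP algorithm of~\cite{KMMR} with one AD layer, dictionary $\Gamma_\eps$, regularization parameter $\eps_0^2$, and step-sizes $\tau\|A\|^2<2$ and $\sigma\|\Gamma_\eps\|^2<1$. For small $\eps$, its iterates converge to a point $\widehat x_\eps$. The distance from $\widehat x_\eps$ to the solution set of~\eqref{pb:map} tends to $0$ with $\eps$.
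\end{corollary}

\begin{proof}
By Theorem~\ref{thm:AD}, $R^{\Am}_{\Gamma_\eps}\to R$, so $R^{\Am}_{\Gamma_\eps}\ge R/2$ for small $\eps$. The objectives $\frac12\|A\cdot-y\|^2+\eps_0^2R^{\Am}_{\Gamma_\eps}$ are then uniformly coercive, and they converge to that of~\eqref{pb:map}. So their minimizers are bounded and cluster only at solutions of~\eqref{pb:map}. By~\cite[Sect.~2.2]{KMMR}, the iterations are those of Loris and Verhoeven, which converge to a minimizer for these step-sizes~\cite{LV}.
\end{proof}

Sparse signals have no density, and they call for a threshold of order $\eps$. In this setting too, the one-layer risk controls the risk at all depths.

\begin{proposition}\label{prop:mono}
Fix $\Gamma\ne0$ and any distribution of $\overline x$, and let $\lambda=O(\eps)$. As $\eps\to0$,
\[
\sup_{1\le L\le L'}\big(\Risk(G^{\Am}_{\Gamma,L'})-\Risk(G^{\Am}_{\Gamma,L})\big)=o(\eps^2).
\]
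\end{proposition}

\begin{proof}
Let $c_i=|\langle\gamma_i,\overline x\rangle|$, and bound the right-hand side of~\eqref{eq:unsat} by $\eps Y_i$, where $Y_i=|\langle\gamma_i,w\rangle|+C$. By Lemma~\ref{lem:AD},
\[
\|x_{L'}-\overline x\|^2-\|x_L-\overline x\|^2\le2\langle\Gamma\overline x,u_{L'}-u_L\rangle\le4\lambda\eps\sum_{i=1}^SY_i\,1_{\{0<c_i\le\eps Y_i\}} .
\]
The expectation of the sum tends to $0$ by dominated convergence.
\end{proof}

\section{Training the synthesis denoiser for FB-PnP}\label{sec:SD}

In this section, $S>N\ge2$.

\subsection{Synthesis and analysis regularizers}

We first record how the two families in~\eqref{eq:regs} differ. As in~\cite{EMR}, we compare the vertices of their unit balls. For dictionaries of rank $N$, the unit ball of $R^{\Sm}_D$ is the convex hull of the points $\pm d_i$. A point $x$ with $R^{\Am}_\Gamma(x)=1$ is a vertex of the unit ball of $R^{\Am}_\Gamma$ if and only if the rows orthogonal to $x$ span $x^\perp$.

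\begin{lemma}\label{lem:geom}
Let $D$ and $\Gamma$ have rank $N$.
\begin{enumerate}
\item If $R^{\Sm}_{D_n}\to R^{\Sm}_D$ and the unit ball of $R^{\Sm}_D$ has $2S$ vertices, then $\dist(D_n,D)\to0$.
\item If the atoms of $D$ have unit norm and any three of them are linearly independent, then $R^{\Sm}_D$ is not an analysis prior.
\item If $\Gamma\Gamma^+$ has no zero entry, then $R^{\Sm}_{\Gamma^+}$ is not a multiple of $R^{\Am}_\Gamma$. This is the case for almost every $\Gamma$.
\item There exists $\Gamma_0$, of rank $N$ and with pairwise independent atoms, such that $R_0=R^{\Am}_{\Gamma_0}$ is also a synthesis prior, its unit ball has $2S$ vertices, and $R^{\Sm}_{\Gamma_0^+}\ne R_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The unit balls converge, so $(D_n)$ is bounded and each cluster point generates the same ball as $D$. Its $2S$ signed atoms must be the $2S$ vertices.

(ii) The vertices are the $2S$ points $\pm d_i$. Suppose that $R^{\Sm}_D=R^{\Am}_\Gamma$, and use $N$ independent rows of $\Gamma$ as coordinates. If every row is a multiple of one of these, there are only $2N$ vertices. Otherwise some row $\gamma$ involves two coordinates, say the first two. The plane of the first two axes then contains three lines through vertices, namely these axes and its intersection with $\gamma^\perp$. So three atoms of $D$ are dependent.

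(iii) Each vertex for $R^{\Am}_\Gamma$ is orthogonal to some row of $\Gamma$, whereas no column of $\Gamma^+$ is. The $(i,j)$ entry of $\Gamma(\Gamma^*\Gamma)^{-1}\Gamma^*$ is a rational function of $\Gamma$. It is positive when $\gamma_i=\gamma_j\neq0$, which is compatible with rank $N$ since $S>N$. Hence it is nonzero almost everywhere.

(iv) Let $m=S-N+2\ge3$. Take $\Gamma'\in\Rset^{m\times2}$ as in (iii), with pairwise independent rows, and set $\Gamma_0=\diag(\Gamma',\Id_{N-2})$. The unit ball of $R_0$ is the convex hull of a $2m$-gon and of $2(N-2)$ signed basis vectors. It has $2S$ vertices, so $R_0$ is a synthesis prior. On the plane of the first two coordinates, $R_0$ and $R^{\Sm}_{\Gamma_0^+}$ differ by (iii).
\end{proof}

\subsection{Synthesis denoiser structure}

\begin{model}[Synthesis denoiser]\label{mod:SD}
Let $D\in\Rset^{N\times S}$ be nonzero, $\lambda>0$, $0<\zeta\le\rho\|D\|^{-2}$ and $L\ge1$. For $v\in\Rset^N$, set $z_0=0$, $r_0=v$, and
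\begin{equation}\label{algo:SD}
\begin{array}{l}
\text{for }\ell=1,2,\ldots\\
\left\lfloor\begin{array}{l}
z_\ell=\soft_{\zeta\lambda}(z_{\ell-1}+\zeta D^*r_{\ell-1}),\\
r_\ell=v-Dz_\ell .
\end{array}\right.
\end{array}
\end{equation}
The SD is $G^{\Sm}_{D,L}(v)=Dz_L$.
\end{model}

The output is unchanged when $(D,\lambda,\zeta)$ is replaced by $(hD,h\lambda,\zeta/h^2)$, $h>0$. In this section we train with $\zeta=\rho\|D\|^{-2}$, as in~\cite{KMMR}, and again without loss of generality with $\lambda=\eps^2$. Each layer can be written as
\begin{equation}\label{eq:layer}
z_\ell=z_{\ell-1}+\zeta D^*r_{\ell-1}-\zeta\lambda s_\ell,\qquad s_\ell\in\partial\|\cdot\|_1(z_\ell).
\end{equation}
We use the notation $B=\zeta DD^*$, $M=\Id-B$ and $\Phi_\ell=\sum_{m<\ell}M^m$.

\begin{lemma}\label{lem:SD}
In Model~\ref{mod:SD}, let $z^\dagger$ minimize $\frac12\|Dz-v\|^2+\lambda\|z\|_1$. Then $\|z^\dagger\|_1\le R^{\Sm}_D(v)$, and
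\begin{align}
&r_L=M^Lv+\zeta\lambda\sum_{\ell=1}^LM^{L-\ell}Ds_\ell,\label{eq:res}\\
&\|z_\ell-\zeta D^*\Phi_\ell v\|\le\ell\zeta\lambda\sqrt S,\label{eq:drift}\\
&\lambda\|z_L\|_1\le\|v\|^2/2,\label{eq:energy}\\
&\|\lambda s_L-D^*r_L\|\le\frac{3\|z^\dagger\|}{(2-\rho)\zeta L}.\label{eq:kkt}
\end{align}
\end{lemma}

\begin{proof}
For the first claim, compare $z^\dagger$ with any $z$ such that $Dz=v$. By~\eqref{eq:layer}, $r_\ell=Mr_{\ell-1}+\zeta\lambda Ds_\ell$, which gives~\eqref{eq:res}. The vector $f_\ell=z_\ell-\zeta D^*\Phi_\ell v$ satisfies $f_0=0$ and $f_\ell=(\Id-\zeta D^*D)f_{\ell-1}-\zeta\lambda s_\ell$, which gives~\eqref{eq:drift}. The objective decreases along the iterations, which gives~\eqref{eq:energy}. For~\eqref{eq:kkt}, see Appendix~\ref{app:rate}.
\end{proof}

Two time scales appear here. By~\eqref{eq:res}, the residual adjusts geometrically fast to the signs $s_\ell$. By~\eqref{eq:drift}, these signs remain those of a \emph{linear} function of $v$ for about $1/\lambda$ layers.

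\subsection{Shallow and deep regimes}

Training ranges over all dictionaries, so we must describe both regimes along sequences that may degenerate. For $D$ of rank $N$, set
\[
\Lambda=\lambda\|D^+\|,\qquad t=\frac{L\zeta\lambda}{\|D^+\|},\qquad \widetilde\Gamma=\frac{D^+}{\|D^+\|},\qquad\widetilde R=\frac{R^{\Sm}_D}{\|D^+\|}.
\]
Thus $\Lambda$ is the effective threshold and $t$ is the effective depth. We have $\|\widetilde\Gamma x\|\le\widetilde R(x)\le\|\widetilde\Gamma x\|_1$. Hence the norms $\widetilde R$ form a relatively compact family, whose limits are nonzero seminorms. By~\eqref{eq:omega},
\begin{equation}\label{eq:kernel}
\sum_{m\ge0}\|M^mB\|\le\sum_{m\ge0}\tr(|M|^mB)\le N/\omega .
\end{equation}
Since $\zeta D=B(D^+)^*$, identity~\eqref{eq:res} becomes
\begin{equation}\label{eq:res2}
r_L-M^Lv=\Lambda\sum_{\ell=1}^LM^{L-\ell}B\,\widetilde\Gamma^*s_\ell,
\qquad\text{so that}\quad\|r_L-M^Lv\|\le\Lambda N\sqrt S/\omega .
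\end{equation}

\begin{lemma}\label{lem:regimes}
Consider a sequence of instances $(D,\lambda,\zeta,L,v)$ of Model~\ref{mod:SD}, with $D$ of rank $N$. Assume that $\Lambda\to0$, $\|M^L\|\to0$, $v\to x$, $\widetilde\Gamma\to\overline\Gamma$, $\widetilde R\to\overline R$ and $t\to\overline t\in[0,\infty]$.
\begin{enumerate}
\item Suppose that $\overline t<\infty$, and that $x$ belongs to
\begin{equation}\label{eq:Omega}
\Omega=\big\{x:\ |\langle\overline\gamma_i,x\rangle|>\overline t\sqrt S\text{ for every nonzero row }\overline\gamma_i\text{ of }\overline\Gamma\big\}.
\end{equation}
Then $(r_L-M^Lv)/\Lambda\to\overline\Gamma^*\sign(\overline\Gamma x)$.
\item If $\overline t=\infty$ and $\overline R$ is differentiable at $x$, then $r_L/\Lambda\to\nabla\overline R(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\zeta D^*\Phi_\ell=D^+(\Id-M^\ell)$, estimate~\eqref{eq:drift} reads
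\[
\big\|z_\ell/\|D^+\|-\widetilde\Gamma(\Id-M^\ell)v\big\|\le t\sqrt S\qquad(\ell\le L).
\]
For $\ell\ge L/2$ we have $\|M^\ell\|\le\|M^L\|^{1/2}\to0$. So, eventually, $s_\ell^{(i)}=\sign\langle\overline\gamma_i,x\rangle$ for all $\ell\in[L/2,L]$ and all $i$ with $\overline\gamma_i\ne0$. The other rows of $\widetilde\Gamma$ tend to zero. Hence $\widetilde\Gamma^*s_\ell\to q:=\overline\Gamma^*\sign(\overline\Gamma x)$, uniformly over these $\ell$. By~\eqref{eq:res2},
\[
(r_L-M^Lv)/\Lambda=(\Id-M^L)q+\sum_{\ell=1}^LM^{L-\ell}B\,(\widetilde\Gamma^*s_\ell-q).
\]
By~\eqref{eq:kernel}, the terms with $\ell\ge L/2$ contribute $o(1)$, and those with $\ell<L/2$ contribute at most $2\sqrt S\,\|M^L\|^{1/2}N/\omega$.

(ii) Let $p=s_L-D^*r_L/\lambda$. We have $\|z^\dagger\|\le R^{\Sm}_D(v)\le\sqrt S\|D^+\|\|v\|$, so~\eqref{eq:kkt} gives $\|p\|\le3\sqrt S\|v\|/((2-\rho)t)\to0$. Thus $r_L/\Lambda=\widetilde\Gamma^*(s_L-p)$ is bounded, and $Dz_L\to x$ because $\Lambda\to0$. For every $z$, $\langle r_L,Dz\rangle=\lambda\langle s_L-p,z\rangle$. Since $\|s_L\|_\infty\le1$ and $\langle s_L,z_L\rangle=\|z_L\|_1$, we eventually have, for every $x'\in\Rset^N$,
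\[
\langle r_L/\Lambda,x'\rangle\le(1+\|p\|)\widetilde R(x'),\qquad
\langle r_L/\Lambda,Dz_L\rangle\ge(1-\|p\|)\widetilde R(Dz_L).
\]
Every cluster point $q$ of $r_L/\Lambda$ therefore satisfies $\langle q,\cdot\rangle\le\overline R$ and $\langle q,x\rangle\ge\overline R(x)$. This means that $q\in\partial\overline R(x)$.
\end{proof}

The set $\Omega$ is open and, for almost every $x$, it contains $hx$ for all large $h$. It has full measure when $\overline t=0$. We will use the following consequence. For any matrices $Q$ and $\Gamma$ and any seminorm $P$,
\begin{equation}\label{eq:rigid}
Qx+\Gamma^*\sign(\Gamma x)=\nabla P(x)\ \text{ a.e. on }\Omega\quad\Longrightarrow\quad P=R^{\Am}_\Gamma .
\end{equation}
Indeed, taking the inner product with $x$ gives $\langle x,Qx\rangle+\|\Gamma x\|_1=P(x)$, on all of $\Omega$ by continuity. It then suffices to compare the powers of $h$ along the rays $hx$.

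The next result describes all SDs whose risk is at most $N\eps^2+O(\eps^4)$, for any distribution satisfying~\eqref{ass:P}.

\begin{proposition}\label{prop:compact}
Assume~\eqref{ass:P}. Consider a sequence $(\eps,L,D)$ with $\eps\to0$, $\lambda=\eps^2$, $\zeta=\rho\|D\|^{-2}$ and $J(G^{\Sm}_{D,L})$ bounded. Along a subsequence, $D$ has rank $N$, $D^+$ converges to some $\Gamma$, and one of the following holds.
\begin{enumerate}
\item There are a symmetric matrix $Q$ and a set $\Omega$ of the form~\eqref{eq:Omega} such that
\[
r_L/\eps^2\to Q\overline x+\Gamma^*\sign(\Gamma\overline x)\quad\text{whenever }\overline x\in\Omega .
\]
If $L\eps^2\to0$, then $\Omega$ has full measure. If $\Gamma$ has rank $N$, then $L\eps^2$ is bounded.
\item $L\eps^2\to\infty$, $R^{\Sm}_D$ converges to a seminorm $P$, and $r_L/\eps^2\to\nabla P(\overline x)$ almost surely.
\end{enumerate}
\end{proposition}

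\begin{proof}
The assumption gives $\|r_L\|_{L^2}=O(\eps^2)$. We extract subsequences freely.

\emph{Step 1: $\Lambda\to0$ and $\|M^L\|\to0$.} Set $\Lambda=\infty$ if $D$ has rank less than $N$. There is a unit vector $e$ with $\|D^*e\|=\lambda/\Lambda$, and~\eqref{eq:energy} gives
$\langle e,r_L\rangle\ge\langle e,v\rangle-\|v\|^2/(2\Lambda)$.
Suppose that $\Lambda\ge\Lambda_0>0$ and $e\to\overline e$ along a subsequence. By Fatou's lemma,
\[
\liminf\E\|r_L\|^2\ge\E\big(\langle\overline e,\overline x\rangle-\|\overline x\|^2/(2\Lambda_0)\big)_+^2>0,
\]
since the density of $\overline x$ is positive. This is impossible, so $\Lambda\to0$. As $\E vv^*\succeq\E\overline x\,\overline x^*\succ0$, we deduce from~\eqref{eq:res2} that
\begin{equation}\label{eq:ML}
\|M^L\|=O(\Lambda+\eps^2).
\end{equation}
We may now assume that $\widetilde\Gamma$, $\widetilde R$ and $t$ converge, and apply Lemma~\ref{lem:regimes} to $v=\overline x+\eps w\to\overline x$.

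\emph{Step 2: $D^+$ is bounded.} Suppose that $\|D^+\|=\Lambda/\eps^2\to\infty$. Then $r_L/\Lambda\to0$ in $L^2$, and almost surely along a subsequence. By~\eqref{eq:ML}, we may assume that $M^L/\Lambda$ converges. If $\overline t<\infty$, Lemma~\ref{lem:regimes}(i) and~\eqref{eq:rigid} with $P=0$ give $\overline\Gamma=0$. If $\overline t=\infty$, Lemma~\ref{lem:regimes}(ii) gives $\overline R=0$. Both conclusions are false.

\emph{Step 3.} We may now assume that $D^+\to\Gamma$ and, by~\eqref{eq:ML}, that $M^L/\eps^2\to Q$. Multiply the limits in Lemma~\ref{lem:regimes} by $\Lambda/\eps^2=\|D^+\|\to\|\Gamma\|$. This gives the limit in (i) if $\overline t<\infty$, and those in (ii) if $\overline t=\infty$. The claims on $L\eps^2$ follow from
\[
t=\frac{\rho L\eps^2}{\|D\|^2\|D^+\|}\le\rho L\eps^2\|D^+\|,
\]
and from the fact that $D\to\Gamma^+$ when $\Gamma$ has rank $N$.
\end{proof}

In particular, when $L\eps^2\to0$, any such SD asymptotically performs a gradient step on an analysis regularizer, up to a quadratic term.

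\subsection{FB-PnP algorithm with a trained SD}

\begin{theorem}\label{thm:SD}
Let $S>N\ge2$, $\lambda=\eps^2$, $\zeta=\rho\|D\|^{-2}$, and let $L=L_\eps$ with $\eps\to0$.
\begin{enumerate}
\item If $L\eps^2\to\infty$, then for every synthesis prior $R=R^{\Sm}_{D_\star}$, all trained families $(D_\eps)$ are consistent. If the unit ball of $R$ has $2S$ vertices, then $\dist(D_\eps,D_\star)\to0$.
\item If $L\eps^2\not\to\infty$, there is a synthesis prior for which no trained family is consistent.
\item Let $R$ be a synthesis prior that is not an analysis prior, for instance one given by Lemma~\ref{lem:geom}(ii). Then trained SDs attain the MMSE up to $o(\eps^4)$ if and only if $L\eps^2\to\infty$.
\item Suppose that $L/\log(1/\eps)\to\infty$ and $L\eps^2\to0$, and let $R=R^{\Am}_{\Gamma_\star}$ be an analysis prior. Then every trained family attains the MMSE up to $o(\eps^4)$, and $R^{\Am}_{D_\eps^+}\to R$. If the atoms of $\Gamma_\star$ are pairwise independent, then
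\[
\dist(D_\eps,\Gamma_\star^+)\to0\qquad\text{and}\qquad R^{\Sm}_{D_\eps}\to R^{\Sm}_{\Gamma_\star^+}.
\]
For almost every $\Gamma_\star$, this limit is not a multiple of $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two observations. First, fix $D$ of rank $N$ and let $L/\log(1/\eps)\to\infty$. Then $\|M^L\|=o(\eps^2)$, and $\|r_L\|/\eps^2\le C(1+\|\overline x\|+\|w\|)$ by~\eqref{eq:res2}. Lemma~\ref{lem:regimes} and dominated convergence give
\begin{equation}\label{eq:pointwise}
J(G^{\Sm}_{D,L})\to
\begin{cases}
\Fi(R^{\Am}_{D^+})&\text{if }L\eps^2\to0,\\
\Fi(R^{\Sm}_D)&\text{if }L\eps^2\to\infty .
\end{cases}
\end{equation}
Second, suppose that $R$ is a norm and that $J(G^{\Sm}_{D,L})\to0$ along a sequence $(\eps,L,D)$. Then $r_L/\eps^2\to\nabla R(\overline x)$ almost surely along a subsequence. We apply Proposition~\ref{prop:compact}. In its first case, \eqref{eq:rigid} gives $R=R^{\Am}_\Gamma$, so $\Gamma$ has rank $N$. In its second case, $P=R$. Every subsequence thus has a further subsequence along which one of the following holds:
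\begin{itemize}
\item[(A)] $L\eps^2$ is bounded, $D^+\to\Gamma$, and $R^{\Am}_\Gamma=R$;
\item[(S)] $L\eps^2\to\infty$ and $R^{\Sm}_D\to R$.
\end{itemize}

(i) By~\eqref{eq:pointwise} with $D=D_\star$, trained families satisfy $J\to0$. Only (S) is possible, which proves consistency. The last claim is Lemma~\ref{lem:geom}(i).

(iii) By~\eqref{eq:pointwise}, some denoisers satisfy $J\to0$. Hence the MMSE is attained up to $o(\eps^4)$ exactly when $J\to0$. This holds for trained families if $L\eps^2\to\infty$. Conversely, if $J\to0$, then (A) is excluded by the assumption on $R$, so $L\eps^2\to\infty$.

(iv) By~\eqref{eq:pointwise} with $D=\Gamma_\star^+$, trained families satisfy $J\to0$. Only (A) is possible, so $R^{\Am}_{D_\eps^+}\to R$. If the atoms are pairwise independent, then $\dist(\Gamma,\Gamma_\star)=0$ in (A), as in the proof of Theorem~\ref{thm:AD}(ii). The pseudo-inverse and the map $D\mapsto R^{\Sm}_D$ are continuous at matrices of rank $N$. We conclude with Lemma~\ref{lem:geom}(iii).

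(ii) There is a sequence $\eps\to0$ along which $L\eps^2$ is bounded, and along which $L/\log(1/\eps)$ either tends to infinity or is bounded. We work along this sequence. Let $\Gamma_0$ and $R_0$ be given by Lemma~\ref{lem:geom}(iv).

\emph{Case 1: $L/\log(1/\eps)\to\infty$.} Multiplying $\overline x$, $v$ and $D$ by $h>0$ leaves the codes $z_\ell$ unchanged, provided $\lambda$ and $\zeta$ follow the rules of the theorem. This maps the training problem with prior $hR_0$ and noise level $\eps$ to the one with prior $R_0$ and noise level $h\eps$. It divides $J$ by $h^2$, and $R^{\Sm}_D$ by $h$.

Suppose that, for every integer $m\ge1$, the prior $R_0/m$ admits a consistent trained family. For each $m$, pick $\eps$ far enough in the sequence and rescale with $h=1/m$. We obtain a noise level $\eps_m=\eps/m$, a depth $L_m\ge m\log(1/\eps_m)$, and a dictionary $D_m$ with the following properties. It minimizes $J$ for the prior $R_0$ up to $1/m$, and $|R^{\Sm}_{D_m}-R_0|\le1/m$ on the Euclidean unit ball. Moreover, $L_m\eps_m^2=O(m^{-2})$. By (iv), $R^{\Sm}_{D_m}\to R^{\Sm}_{\Gamma_0^+}\ne R_0$, a contradiction.

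\emph{Case 2: $L\le C_1\log(1/\eps)$.} Choose $\beta\in(0,1)$ so small that $q=1-2\rho\beta$ exceeds both $|1-\rho|$ and $\exp(-1/C_1)$. Then $q^L\ge\eps$. A linear change of variables in $R_0$ gives a synthesis prior whose unit ball has $2S$ vertices, and for which $D_\star D_\star^*=\diag(1,\beta,\ldots,\beta)$. Suppose that a trained family is consistent for this prior. By Lemma~\ref{lem:geom}(i), $\dist(D_\eps,D_\star)\to0$. So the matrix $M$ of $D_\eps$ has the eigenvalue $1-\rho$, and its other $N-1$ eigenvalues eventually exceed $q$. Let $b=|1-\rho|^L\|v\|_{L^2}$, which is $O(q^L)$. Since $\E vv^*\succeq\E\overline x\,\overline x^*\succ0$, there are $c,c'>0$ such that
\[
\|M^Lv\|_{L^2}^2\ge b^2+cq^{2L},\qquad\text{hence}\quad\|M^Lv\|_{L^2}\ge b+c'q^L\ge b+c'\eps .
\]
For a fixed tight frame $D'$ we have $M=(1-\rho)\Id$, and $\|M^Lv\|_{L^2}=b$. For both dictionaries, \eqref{eq:res2} gives $\eps^2\sqrt J=\|M^Lv\|_{L^2}+O(\eps^2)$. Therefore $J(G^{\Sm}_{D_\eps,L})-J(G^{\Sm}_{D',L})\to\infty$, and the family is not trained.
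\end{proof}

The warm-restarted FB-PnP algorithm with an SD solves~\eqref{pb:map} with $R^{\Sm}_D$ in place of $R$~\cite[Sect.~3.3]{KMMR}. In case (i) it thus returns MAP estimates in the limit, by the argument of Corollary~\ref{cor:pnp}. In case (iv), for almost every $\Gamma_\star$, it uses a regularizer that no choice of the regularization parameter can correct. The failure already occurs for $A=\Id$ and some $y$, since distinct norms have distinct proximity operators. The same statement provides a remedy in this case: run the \emph{analysis} algorithm with $\Gamma=D_\eps^+$.

\begin{example}\label{ex:hex}
Let $N=2$ and $S=3$, and let the atoms $d_i$ of $D_\star$ be the unit vectors at angles $0^\circ$, $60^\circ$ and $120^\circ$. The unit ball of $R=R^{\Sm}_{D_\star}$ is a regular hexagon. We also have $R=R^{\Am}_{\Gamma_\star}$, where $\Gamma_\star$ has rows $d_i^\perp/\sqrt3$, and $\Gamma_\star^+=2\Gamma_\star^*$. If $L\eps^2\to\infty$, training recovers $D_\star$. If $\log(1/\eps)\ll L\ll\eps^{-2}$, the learned atoms converge, up to sign, to the vectors of length $2/\sqrt3$ at angles $30^\circ$, $90^\circ$ and $150^\circ$. These directions are as far as possible from the true ones. Both networks attain the MMSE up to $o(\eps^4)$.
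\end{example}

\section{Depth of the synthesis denoiser for sparse signals}\label{sec:sparse}

In Section~\ref{sec:SD}, the dimension is fixed and the denoiser is close to the identity. We now consider signals from which most of the noise can be removed, and we seek constants that do not depend on $N$. Let $X$ be a random vector independent of $w$, and let $\overline x=a\eps X$, where $a\ge0$ is the \emph{contrast}. For an SD, define the relative risk
\begin{equation}\label{eq:Ea}
\Risk_a=\frac1{N\eps^2}\,\E\big\|G^{\Sm}_{D,L}(a\eps X+\eps w)-a\eps X\big\|^2 .
\end{equation}
The identity map has relative risk $1$. All of $D$, $\lambda$ and $\zeta$ are now free within Model~\ref{mod:SD}.

\subsection{A lower bound for all dictionaries}

\begin{theorem}\label{thm:lower}
Let $K\ge1$ be an integer, and let $\nu,\delta\in(0,1)$. There are constants $a_0,\eta,c>0$, depending only on $K$, $\nu$, $\delta$ and $\rho$, with the following property. Let $N\ge1$ and $\theta\in(0,1]$. Assume that, for all $h\in\Rset^N$ and all unit vectors $e$,
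\begin{equation}\label{ass:X}
\E\exp\langle h,X\rangle\le\exp(\|h\|^2/2),\qquad
\E\langle e,X\rangle^2\ge\nu,\qquad
\Pb(|\langle e,X\rangle|\le\theta)\le\eta .
\end{equation}
Then, for every $\eps>0$, every SD of Model~\ref{mod:SD} with $S\le KN$ atoms and $L\le c\theta a$ layers satisfies
\[
\max\{\Risk_{a_0},\Risk_a\}\ge1-\delta .
\]
\end{theorem}

The last condition in~\eqref{ass:X} says that no analysis atom annihilates $X$ with appreciable probability. Some such condition is needed, since one layer denoises signals that are sparse in an orthonormal basis. In the proof, the low contrast $a_0$ shows that $D$ has few singular values much smaller than $\lambda$. At the high contrast $a$, the signs $s_\ell$ are then almost independent of the noise, so the residual cannot correlate with it.

\begin{proof}
By scaling, we may assume that $\eps=\zeta=1$, so that $B=DD^*\preceq\rho\Id$. By adding zero atoms, we may assume that $S=KN$. We may also assume that $\Risk_{a_0}\le1$ and $\Risk_a\le1$. We will choose constants $\mu,a_0,\kappa,\alpha,\eta,c$, in this order, with $\mu,\alpha\le1$. Let $\Pi$ be the spectral projector of $B$ for the eigenvalues at least $b_0=\kappa^2\lambda^2$, and let $\Pi^\perp=\Id-\Pi$.

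\smallskip
\emph{Step 1: $\Pi$ has almost full rank.} Take $v=a_0X+w$ and $m=\lfloor\mu N\rfloor$. For a set $T$ of $m$ indices, let $P_T$ be the projector onto the span of $(\Pi^\perp d_i)_{i\in T}$. Let $z'$ be obtained from $z_L$ by setting its $m$ largest entries in absolute value to zero. Then $\|z'\|\le\|z_L\|_1/\sqrt{\mu N}$. Since $\|\Pi^\perp D\|\le\kappa\lambda$, estimate~\eqref{eq:energy} gives $\|\Pi^\perp Dz'\|\le\kappa\|v\|^2/(2\sqrt{\mu N})$. When $T$ is the set of removed indices, $(\Id-P_T)\Pi^\perp Dz_L=(\Id-P_T)\Pi^\perp Dz'$. Therefore
\begin{equation}\label{eq:step1}
a_0\|\Pi^\perp X\|\le a_0\max_{|T|=m}\|P_TX\|+\|Dz_L-a_0X\|+\frac{\kappa\|v\|^2}{2\sqrt{\mu N}} .
\end{equation}
For each fixed $T$, the first condition in~\eqref{ass:X} gives
\[
\E\exp(\|P_TX\|^2/4)=\E\exp(\langle P_Tw,X\rangle/\sqrt2)\le\E\exp(\|P_Tw\|^2/4)\le2^{m/2}.
\]
By Jensen's inequality,
\[
\E\max_{|T|=m}\|P_TX\|^2\le4\log\Big(2^{m/2}\binom Sm\Big)\le6\mu N\log(\mathrm eK/\mu).
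\]
The entries of $v$ are sub-Gaussian with variance proxy $1+a_0^2$, so $\E\|v\|^4\le16(1+a_0^2)^2N^2$. Taking $L^2$ norms in~\eqref{eq:step1} yields
\[
\sqrt{\frac{\nu\tr\Pi^\perp}N}\le\sqrt{6\mu\log(\mathrm eK/\mu)}+\frac1{a_0}+\frac{2\kappa(1+a_0^2)}{a_0\sqrt\mu}.
\]
We choose $\mu$, then $a_0$, then $\kappa$, so that the right-hand side is at most $\sqrt{\nu\delta/2}$. Then
\begin{equation}\label{eq:rank}
\tr\Pi\ge(1-\delta/2)N .
\end{equation}

\emph{Step 2: bounds on the linear part.} Set $H=4/(\omega\kappa)$. We claim that
\begin{equation}\label{eq:sums}
\lambda^2\sum_{j\ge0}\|\Pi M^j\|\le\frac1{\omega\kappa^2},\qquad
\lambda\sum_{j\ge0}\|\Pi M^jD\|\le H .
\end{equation}
The first bound follows from~\eqref{eq:omega}. For $j\ge1$, \eqref{eq:omega} also gives
\[
\|\Pi M^jD\|\le\max_{b\ge b_0}\sqrt b\,\exp(-\omega bj)\le(\mathrm e\omega j)^{-1/2}\exp(-\omega b_0j/2).
\]
By comparison with an integral, these terms sum to at most $\sqrt{2\pi/\mathrm e}/(\omega\sqrt{b_0})$. Since $\Pi\ne0$, we have $b_0\le\rho$, so the term $j=0$ is at most $\sqrt\rho\le2/\sqrt{b_0}$. This proves~\eqref{eq:sums}.

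From now on, $v=aX+w$. The error of the denoiser is $w-r_L$, so $\|r_L\|_{L^2}\le2\sqrt N$. By~\eqref{eq:res} and~\eqref{eq:sums},
\[
a\sqrt\nu\,\|\Pi M^L\|_F\le\|\Pi M^Lv\|_{L^2}\le(2+H\sqrt K)\sqrt N .
\]
Since $a\ge\theta a\ge L/c\ge1/c$, it follows that
\begin{equation}\label{eq:trace}
|\tr(\Pi M^L)|\le(2+H\sqrt K)\,cN/\sqrt\nu .
\end{equation}

\emph{Step 3: the signs hardly depend on the noise.} Let $I=\{i:\|d_i\|\ge\alpha\lambda\}$, and fix $1\le\ell\le L$. By~\eqref{eq:omega}, $\Phi_\ell\succeq\omega\Id$, so $g_i=\Phi_\ell d_i$ has norm at least $\omega\alpha\lambda$ for $i\in I$. By~\eqref{eq:drift},
\[
z_\ell^{(i)}=a\langle g_i,X\rangle+\langle g_i,w\rangle+f_\ell^{(i)},\qquad\|f_\ell\|\le L\lambda\sqrt S .
\]
For $i\in I$, we thus have $s_\ell^{(i)}=\sign\langle g_i,X\rangle$ unless one of the following occurs:
\[
|\langle g_i,X\rangle|\le\theta\|g_i\|,\qquad
|\langle g_i,w\rangle|\ge a\theta\|g_i\|/2,\qquad
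|f_\ell^{(i)}|\ge a\theta\omega\alpha\lambda/2 .
\]
The first event has probability at most $\eta$, and the second at most $4c^2$. The third concerns at most $4c^2S/(\omega\alpha)^2$ indices. Decompose $s_\ell=\overline s_\ell+s'_\ell+s''_\ell$ as follows. The vector $\overline s_\ell$ has entries $\sign\langle g_i,X\rangle$ on $I$ and vanishes elsewhere, $s'_\ell$ is supported on $I$, and $s''_\ell$ is supported outside $I$. Then $\overline s_\ell$ is independent of $w$, $\|s''_\ell\|_\infty\le1$, and
\[
\E\|s'_\ell\|^2\le4\chi S,\qquad\chi=\eta+8c^2/(\omega\alpha)^2 .
\]

\emph{Step 4: conclusion.} We insert this decomposition into~\eqref{eq:res} to compute $\E\langle w,\Pi r_L\rangle$. The term $M^Lv$ contributes $\tr(\Pi M^L)$, and the vectors $\overline s_\ell$ contribute zero. By the Cauchy--Schwarz inequality and~\eqref{eq:sums}, the vectors $s'_\ell$ contribute at most $2H\sqrt{N\chi S}$. The vectors $s''_\ell$ contribute at most
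\[
\lambda\sum_{i\notin I}\sum_{j\ge0}\E|\langle w,\Pi M^jd_i\rangle|\le S\alpha\lambda^2\sum_{j\ge0}\|\Pi M^j\|\le\frac{S\alpha}{\omega\kappa^2}.
\]
Together with~\eqref{eq:trace}, this gives
\[
\frac1N\E\langle w,\Pi r_L\rangle\le\frac{(2+H\sqrt K)c}{\sqrt\nu}+2H\sqrt{K\chi}+\frac{K\alpha}{\omega\kappa^2}.
\]
We choose $\alpha$, then $\eta$ and $c$, so that the right-hand side is at most $\delta/4$. By~\eqref{eq:rank},
\[
N\Risk_a\ge\E\|\Pi(w-r_L)\|^2\ge\tr\Pi-2\E\langle w,\Pi r_L\rangle\ge(1-\delta)N.\qedhere
\]
\end{proof}

\subsection{A matching upper bound}

Kashin's theorem~\cite{Kashin} (see also~\cite[Lecture~4]{Ball}) provides a universal constant $c_0\in(0,1]$ and, for every $N$, an orthogonal matrix $U$ such that
\begin{equation}\label{eq:kashin}
(\forall x\in\Rset^N)\quad\|x\|_1+\|U^*x\|_1\ge c_0\sqrt N\|x\| .
\end{equation}

\begin{model}[Sparse signals]\label{mod:sparse}
Let $U$ satisfy~\eqref{eq:kashin}, and let $D_\star=[\Id\ \ U]/\sqrt2$, so that $D_\star D_\star^*=\Id$. Let $\nu\in(0,1/2]$ and $X=D_\star\xi$. The $2N$ entries of $\xi$ are independent, standard Gaussian with probability $\nu$, and zero otherwise.
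\end{model}

In this model $\E XX^*=\nu\Id$, so the amplitude signal-to-noise ratio is $a\sqrt\nu$. For an integer $K\ge2$, consider the minimax risk
\[
\mathcal M(L,\overline a)=\inf_{D,\lambda,\zeta}\ \sup_{0\le a\le\overline a}\Risk_a ,
\]
where the infimum runs over all SDs of Model~\ref{mod:SD} with $L$ layers and at most $KN$ atoms.

\begin{theorem}\label{thm:sharp}
Let $\delta\in(0,1/2)$ and $K\ge2$, and let $\nu>0$ be small enough in terms of $\delta$ and $\rho$. There are constants $c,C,N_0>0$, depending only on $\delta$, $K$, $\nu$ and $\rho$, such that in Model~\ref{mod:sparse}, for all $N\ge N_0$, $\eps>0$ and $\overline a\ge1$,
\[
L\le c\,\overline a\ \Longrightarrow\ \mathcal M(L,\overline a)\ge1-\delta,
\qquad\quad
L\ge C\,\overline a\ \Longrightarrow\ \mathcal M(L,\overline a)\le\delta .
\]
The second bound is achieved by $D=D_\star$, $\zeta=\rho$ and $\lambda=2\eps\sqrt{\log(1/\nu)}$.
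\end{theorem}

\begin{proof}
\emph{Lower bound.} Conditionally on the support $T$ of $\xi$, the vector $X$ is centered Gaussian with covariance at most $\Id$. So the first two conditions in~\eqref{ass:X} hold. Let $e$ be a unit vector and $g=D_\star^*e$. Then $\|g\|=1$ and $\|g\|_1\ge c_0\sqrt{N/2}$. The variable $Y=\sum_{i\in T}|g^{(i)}|$ has mean $\nu\|g\|_1$ and variance at most $\nu$. Hence $Y\ge\nu\|g\|_1/2$ except with probability at most $8/(c_0^2\nu N)$. On this event, the conditional standard deviation of $\langle e,X\rangle$ is at least $Y/\sqrt{2N}\ge c_0\nu/4$. Thus
\[
\Pb(|\langle e,X\rangle|\le\theta)\le\frac{4\theta}{c_0\nu}+\frac8{c_0^2\nu N}.
\]
With $\eta\le1$ from Theorem~\ref{thm:lower}, the last condition in~\eqref{ass:X} holds for $\theta=c_0\nu\eta/8$ and $N\ge16/(c_0^2\nu\eta)$. We apply that theorem with $a=\overline a$. Taking $c\le1/a_0$ ensures that $a_0\le\overline a$ whenever $1\le L\le c\overline a$.

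\emph{Upper bound.} We adapt the usual analysis of the Lasso~\cite{BRT} to approximate optimality conditions, using a width inequality as in~\cite{KT}. Let $\eps=1$ and $D=D_\star$. For $h=(h',h'')\in\Rset^{2N}$, we have $U^*h'=\sqrt2U^*Dh-h''$. So~\eqref{eq:kashin} gives $c_0\sqrt N\|h'\|\le\|h\|_1+\sqrt{2N}\|Dh\|$, while $\|h''\|\le\|h'\|+\sqrt2\|Dh\|$. Hence, for a universal constant $C_0$,
\begin{equation}\label{eq:width}
\|h\|\le C_0\big(\|Dh\|+\|h\|_1/\sqrt N\big).
\end{equation}
In Lemma~\ref{lem:SD}, $\|Dz^\dagger\|\le2\|v\|$ and $\|z^\dagger\|_1\le\|D^*v\|_1\le\sqrt{2N}\|v\|$, so $\|z^\dagger\|\le4C_0\|v\|$. By~\eqref{eq:kkt}, the vector $p=\lambda s_L-D^*r_L$ satisfies $\|p\|\le C_\rho\|v\|/L$, where $C_\rho$ depends only on $\rho$.

Now let $h=z_L-a\xi$, so that $Dh=w-r_L$ is the error of the denoiser. Then
\begin{equation}\label{eq:normal}
D^*Dh=\clip_{\lambda/2}(D^*w)+\soft_{\lambda/2}(D^*w)+p-\lambda s_L .
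\end{equation}
Set $\beta=\|\soft_{\lambda/2}(D^*w)\|+\|p\|+2\lambda\sqrt{|T|}$. As $h$ and $z_L$ agree outside $T$, we have $\langle s_L,h\rangle\ge\|h\|_1-2\sqrt{|T|}\,\|h\|$. Taking the inner product of~\eqref{eq:normal} with $h$, and using~\eqref{eq:width}, we obtain
\[
\|Dh\|^2+\frac\lambda2\|h\|_1\le\beta\|h\|\le C_0\beta\|Dh\|+\frac{C_0\beta}{\sqrt N}\|h\|_1 .
\]
If $2C_0\beta\le\lambda\sqrt N$, then $\|Dh\|\le C_0\beta$. Otherwise, \eqref{eq:normal} gives
$\|Dh\|=\|D^*Dh\|\le\beta+\frac32\lambda\sqrt{2N}\le(1+5C_0)\beta$.

The entries of $D^*w$ are Gaussian with variance $1/2$, so $\E\|\soft_{\lambda/2}(D^*w)\|^2\le2N\exp(-\lambda^2/4)=2\nu N$. Also $\E|T|=2\nu N$ and $\E\|v\|^2=(1+\nu a^2)N$. For a constant $C'_\rho$ depending only on $\rho$, we conclude that
\[
\Risk_a\le C'_\rho\Big(\nu\log(1/\nu)+\frac{1+\nu a^2}{L^2}\Big).
\]
This is at most $\delta$ for all $a\le\overline a$, provided $\nu$ is small and $L\ge C\overline a$.
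\end{proof}

\begin{remark}\
\begin{enumerate}
\item Theorems~\ref{thm:SD} and~\ref{thm:sharp} express the same rule: the required depth is the amplitude of the signal divided by the threshold. In the former, the amplitude is of order $1$ and $\lambda=\eps^2$. In the latter, the amplitude is of order $\overline a\eps$ and $\lambda$ is of order $\eps$.
\item The lower bound is not due to ill-conditioning, since $D_\star$ is a tight frame. It does use the fact that all layers repeat one FB step with one threshold, which is the structure underlying the warm-restart results of~\cite{KMMR}. We make no claim for networks with momentum, with atom-dependent thresholds, or with layer-dependent parameters. For the latter, linear convergence is known under incoherence assumptions~\cite{CLWY}.
\end{enumerate}
\end{remark}

\section{Conclusion}

A warm restart allows FB-PnP to use a single layer at reconstruction time, for both denoisers. We have shown that, at training time, the two denoisers behave very differently. For $\ell_1$ priors and vanishing noise, global minimization of the risk of a one-layer AD is consistent. For an overcomplete SD, consistency for all synthesis priors holds exactly when the depth is much larger than $\eps^{-2}$. Well below this depth, the network fits an analysis model to the pseudo-inverse of its dictionary, and the warm restart then uses this dictionary in a synthesis model. For the sparse signals of Model~\ref{mod:sparse} and dictionaries of bounded redundancy, the depth needed for minimax denoising is proportional to the amplitude signal-to-noise ratio, with constants independent of the dimension.

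These results agree with the stability of the AD, and with the sensitivity of the SD to depth, that were observed in~\cite{KMMR}, although natural images are not covered by our signal models. Guarantees for finite training sets and for gradient-based training remain open.

\begin{thebibliography}{99}\small

\bibitem{Alberti} G.~S. Alberti, E.~De~Vito, T.~Helin, M.~Lassas, L.~Ratti, and M.~Santacesaria, \emph{Learning sparsity-promoting regularizers for linear inverse problems}, arXiv:2412.16031, 2024.

\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BRT} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, \emph{Simultaneous analysis of Lasso and Dantzig selector}, Ann. Statist., 37 (2009), pp.~1705--1732.

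\bibitem{Blachman} N.~M. Blachman, \emph{The convolution inequality for entropy powers}, IEEE Trans. Inform. Theory, 11 (1965), pp.~267--271.

\bibitem{CLWY} X.~Chen, J.~Liu, Z.~Wang, and W.~Yin, \emph{Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds}, in NeurIPS, 2018.

\bibitem{DY} D.~Davis and W.~Yin, \emph{Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp.~115--163.

\bibitem{Elad06} M.~Elad, \emph{Why simple shrinkage is still relevant for redundant representations?}, IEEE Trans. Inform. Theory, 52 (2006), pp.~5559--5569.

\bibitem{EMR} M.~Elad, P.~Milanfar, and R.~Rubinstein, \emph{Analysis versus synthesis in signal priors}, Inverse Problems, 23 (2007), pp.~947--968.

\bibitem{Ghanem} H.~Ghanem, J.~Salmon, N.~Keriven, and S.~Vaiter, \emph{Supervised learning of analysis-sparsity priors with automatic differentiation}, arXiv:2112.07990, 2021.

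\bibitem{HYZ} E.~T. Hale, W.~Yin, and Y.~Zhang, \emph{Fixed-point continuation for $\ell_1$-minimization: methodology and convergence}, SIAM J. Optim., 19 (2008), pp.~1107--1130.

\bibitem{Hyv05} A.~Hyv\"arinen, \emph{Estimation of non-normalized statistical models by score matching}, J. Mach. Learn. Res., 6 (2005), pp.~695--709.

\bibitem{Hyv08} A.~Hyv\"arinen, \emph{Optimal approximation of signal priors}, Neural Comput., 20 (2008), pp.~3087--3110.

\bibitem{Kashin} B.~S. Kashin, \emph{Diameters of some finite-dimensional sets and classes of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp.~334--351.

\bibitem{KT} B.~S. Kashin and V.~N. Temlyakov, \emph{A remark on compressed sensing}, Math. Notes, 82 (2007), pp.~748--755.

\bibitem{KMMR} M.~Kowalski, B.~Mal\'ezieux, T.~Moreau, and A.~Repetti, \emph{Analysis and synthesis denoisers for forward-backward Plug-and-Play algorithms}, arXiv:2411.13276, 2024.

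\bibitem{LV} I.~Loris and C.~Verhoeven, \emph{On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty}, Inverse Problems, 27 (2011), 125007.

\bibitem{MMK} B.~Mal\'ezieux, T.~Moreau, and M.~Kowalski, \emph{Understanding approximate and unrolled dictionary learning for pattern recovery}, in ICLR, 2022.

\bibitem{Ramzi} Z.~Ramzi, P.~Ablin, G.~Peyr\'e, and T.~Moreau, \emph{Test like you train in implicit deep learning}, arXiv:2305.15042, 2023.

\bibitem{TB} B.~Tolooshams and D.~Ba, \emph{Stable and interpretable unrolled dictionary learning}, Trans. Mach. Learn. Res., 2022.

\bibitem{VBW} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, \emph{Plug-and-Play priors for model based reconstruction}, in IEEE GlobalSIP, 2013, pp.~945--948.

\bibitem{Vincent} P.~Vincent, \emph{A connection between score matching and denoising autoencoders}, Neural Comput., 23 (2011), pp.~1661--1674.

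\bibitem{XZ} L.~Xiao and T.~Zhang, \emph{A proximal-gradient homotopy method for the sparse least-squares problem}, SIAM J. Optim., 23 (2013), pp.~1062--1091.

\end{thebibliography}

\appendix
\section{Residual estimate for the FB iterations}\label{app:rate}

Estimate~\eqref{eq:kkt} is a known rate for FB~\cite{DY}. We prove it with the constant used above. Let $F(z)=\frac12\|Dz-v\|^2+\lambda\|z\|_1$ and $\Delta_\ell=\|z_\ell-z_{\ell-1}\|$. The map $z_{\ell-1}\mapsto z_\ell$ is $2/(4-\rho)$-averaged~\cite{BC} and fixes $z^\dagger$. Hence $(\Delta_\ell)$ is non-increasing, and $\sum_\ell\Delta_\ell^2\le2\|z^\dagger\|^2/(2-\rho)$. For every $z$, the descent lemma and~\eqref{eq:layer} give
\[
2\zeta\big(F(z_\ell)-F(z)\big)\le\|z_{\ell-1}-z\|^2-\|z_\ell-z\|^2+(\rho-1)\Delta_\ell^2 .
\]
The choice $z=z_{\ell-1}$ shows that $F$ decreases, and that $2\zeta(F(z_\ell)-F(z^\dagger))\ge(2-\rho)\sum_{j>\ell}\Delta_j^2$. Taking $z=z^\dagger$ and summing over $\ell\ge1$, we get
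\[
(2-\rho)\sum_{j\ge1}(j-1)\Delta_j^2\le\|z^\dagger\|^2+(\rho-1)\sum_{j\ge1}\Delta_j^2 .
\]
Therefore $L^2\Delta_L^2/2\le\sum_jj\Delta_j^2\le4\|z^\dagger\|^2/(2-\rho)^2$. Finally, \eqref{eq:layer} gives $\zeta(\lambda s_L-D^*r_L)=(\Id-\zeta D^*D)(z_{L-1}-z_L)$, whose norm is at most $\Delta_L$. This proves~\eqref{eq:kkt}.

\end{document}
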